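# The Cost of Memory in a Subspace Trust Region Method for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subspace trust region method of Wang, Wen and Yuan combines the normalized gradient with $m$ normalized L-BFGS pairs and bounds the vector of coefficients. We determine its worst-case complexity on convex functions that are bounded below and have a Lipschitz gradient, for the projected L-BFGS model, the recommended parameters and every memory $2\le m\le\infty$. For small $\varepsilon$, reducing the gradient norm to $\varepsilon$ takes $\Theta(m\varepsilon^{-2})$ iterations when $m$ is finite, and $\exp(\Theta(\varepsilon^{-2}))$ iterations when no pair is discarded. The lower bounds come from $C^\infty$ convex functions on which the BFGS matrices stay bounded. Their dimension is logarithmic in the number of stored pairs. Two scalar rescalings of the method remove the dependence on $m$.

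**Keywords:** subspace method, trust region, limited memory BFGS, worst-case complexity, convex optimization

## 1 Introduction

We are concerned with the problem
$$\min_{x\in R^n} f(x), \tag{1.1}$$
where $f$ is convex, $f^*=\inf f$ is finite, and $\nabla f$ is Lipschitz continuous with constant $M$.

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Wang, Wen and Yuan [1] observed that the L-BFGS direction [2] is a combination of $g_k$ and the last $m$ pairs $(s_i,y_i)$. They normalize these vectors, collect them in a matrix $A_k$, and seek a step $A_kz$ with $\|z\|\le\Delta$. They prove that $g_k\to0$ for convex functions that are bounded below and have a bounded Hessian. They also warn that a poor basis may cause slow convergence, but give no rate.

This paper asks what their own basis costs as the memory grows. A larger $m$ gives a richer subspace, but it also changes the shape of the trust region. With a hat denoting normalization, the region is the ellipsoid determined by
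$$A_kA_k^T=\hat g_k\hat g_k^T+\sum_i(\hat s_i\hat s_i^T+\hat y_i\hat y_i^T). \tag{1.2}$$
A direction repeated in $m$ columns is stretched by $\sqrt m$. The method may therefore follow a gentle slope along its old steps while nearly ignoring a slope about $\sqrt m$ times larger in another direction. We show that this can continue for any prescribed number of iterations. For the algorithm of Section 2 with $m\ge2$, and with the normalization (3.1) of the initial data, the worst value of $\min_{k<N}\|g_k\|^2$ is, up to absolute constants,
$$\frac{M(f(x_0)-f^*)}{H(N,m)},\qquad H(N,m)=\sum_{k=0}^{N-1}\frac1{\min\{k,m\}+1}. \tag{1.3}$$

The closest earlier work concerns unbounded model Hessians. Powell [3; 4] proved convergence of trust region methods whose model Hessians grow at most linearly, and in [5] he anticipated an exponential number of iterations. Leconte and Orban [6] obtained the sharp order $\varepsilon^{-2/(1-p)}$ for growth with exponent $p<1$. Diouane, Habiboullah and Orban [7] obtained a sharp bound $\exp(c\varepsilon^{-2})$ for $p=1$. Our upper bound is an argument of this type. In the examples of [6; 7], however, the model Hessians are assigned freely and convexity is not required. Our main result is the lower bound, in which $f$ is convex and all matrices and radii are generated by the algorithm from an empty memory. We know of no earlier example in which a BFGS trust region method attains the exponential bound on convex functions.

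Recent lower bounds for line search BFGS [8] and for exact subspace minimization [9] concern other methods. The technique of prescribing the iterates and then interpolating is standard [10; 11]. Zigzagging of L-BFGS across a V-shaped valley was studied, for nonsmooth functions and line searches, in [12].

## 2 The Algorithm

Let $m_k=\min\{k,m\}$ and $I_k=\{k-m_k,\dots,k-1\}$, where $m=\infty$ is allowed. The norm $\|\cdot\|$ is Euclidean. Set
$$A_k=[\,-\hat g_k,\ (\hat s_i)_{i\in I_k},\ (\hat y_i)_{i\in I_k}\,]. \tag{2.1}$$
The BFGS update $B_+$ of $B$ by a pair $(s,y)$ is characterized by
$$d^TB_+d=\frac{(y^Td)^2}{s^Ty}+\min_t\,(d-ts)^TB(d-ts). \tag{2.2}$$
The matrix $B_k$ results from updating $\gamma_kI$ by the pairs in $I_k$, oldest first. For $k\ge1$ the scaling is $\gamma_k=s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$. If $y_i=0$, we set $\hat y_i=0$, skip that update and keep $\gamma_{i+1}=\gamma_i$. This does not occur in our examples.

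Let $z_k(\Delta)$ solve
$$\min_{\|z\|\le\Delta}\ \phi_k(z)=\bar g_k^Tz+\tfrac12z^T\bar B_kz,\qquad \bar g_k=A_k^Tg_k,\quad \bar B_k=A_k^TB_kA_k, \tag{2.3}$$
and let
$$\rho_k(\Delta)=\frac{f(x_k)-f(x_k+A_kz_k(\Delta))}{-\phi_k(z_k(\Delta))}.$$
This is the projected model (2.11) of [1]. With the constants recommended there, their method reads as follows.

**Algorithm 2.1** (Wang, Wen and Yuan). *Choose $x_0$, $\Delta_0>0$ and $\gamma_0>0$. For $k=0,1,\dots$, while $g_k\ne0$, perform the following steps.*

**Step 1:** *Starting from $\Delta=\Delta_k$, divide $\Delta$ by $4$ as long as $\rho_k(\Delta)<0.001$. Put $(z,\rho)=(z_k(\Delta),\rho_k(\Delta))$.*

**Step 2:** *If $\rho>0.9$, double $\Delta$. If the doubled radius has $\rho_k(\Delta)\ge0.2$, replace $(z,\rho)$ by $(z_k(\Delta),\rho_k(\Delta))$.*

**Step 3:** *Put $x_{k+1}=x_k+A_kz$. Take $\Delta_{k+1}=\Delta/2$ if $\rho<0.2$, take $\Delta_{k+1}=2\Delta$ if $\rho>0.7$ and $\|z\|=\Delta$, and take $\Delta_{k+1}=\Delta$ otherwise.*

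A second model is proposed in [1, (2.16)]. It obtains $\bar B_k$ by BFGS updates of $\gamma_kI$ in the coefficient space, using the pairs $(\bar s_i,A_k^Ty_i)$, where $\bar s_i$ is $\|s_i\|$ times the coordinate vector of the column $\hat s_i$. Our upper bound covers this model too. Our lower bound is for (2.3).

## 3 Convergence

We assume that $f$ is as in (1.1) and that
$$\gamma_0\le M,\qquad \|g_0\|\le M\Delta_0. \tag{3.1}$$
Both inequalities can always be arranged by enlarging $M$.

**Theorem 3.1.** *Under (3.1), for either model, every $1\le m\le\infty$ and every $N\ge1$, Algorithm 2.1 satisfies*
$$\min_{k<N}\|g_k\|^2\le 2\cdot10^4\,\frac{M(f(x_0)-f^*)}{H(N,m)}.$$

*Proof.* Let $\varepsilon=\min_{k<N}\|g_k\|>0$ and $M_k=(m_k+1)M$. Convexity and smoothness give $\|y_i\|^2\le Ms_i^Ty_i$ and $\gamma_k\le M$. Taking $t=0$ in (2.2), we find for both models that
$$(\bar B_k)_{11}\le\gamma_k+\sum_{i\in I_k,\ y_i\neq0}\frac{(\hat g_k^Ty_i)^2}{s_i^Ty_i}\le M_k.$$
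Minimizing $\phi_k$ along the first coordinate gives
$$-\phi_k(z_k(\Delta))\ge\tfrac12\varepsilon\min\{\Delta,\varepsilon/M_k\}. \tag{3.2}$$

Since $\bar B_k\succeq0$ and $\|A_k\|^2\le2m_k+1$, the actual reduction is at least $-\phi_k(z_k(\Delta))-M_k\Delta^2$. Hence $\rho_k(\Delta)\ge0.2$ whenever $\Delta\le0.4\varepsilon/M_k$, and such a radius is never reduced. As $M_k$ is nondecreasing, (3.1) and induction show that every radius in iteration $k$ is at least $0.1\varepsilon/M_k$. By (3.2),
$$f(x_k)-f(x_{k+1})\ge5\cdot10^{-5}\,\varepsilon^2/M_k.$$
Summing over $k<N$ completes the proof. $\square$

The main result is that this bound is attained. Its proof occupies Sections 4 and 5.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $2\le m\le\infty$, $N\ge1$, $\Delta_0>0$ and $\gamma_0>0$. There exist a dimension $n\le5+\log_2\min\{m,N+1\}$, a convex function $f\in C^\infty(R^n)$ that attains its minimum, a Lipschitz constant $M$ of $\nabla f$, and a nonoptimal point $x_0$ satisfying (3.1), such that Algorithm 2.1 with the model (2.3) gives*
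$$\min_{k\le N}\|g_k\|^2\ge c\,\frac{M(f(x_0)-f^*)}{H(N,m)},\qquad \max_{k\le N}\|B_k\|\le M.$$

**Corollary 3.3.** *Let $N^*(m,K)$ be the largest number of iterations that Algorithm 2.1 with the model (2.3) needs to reach $\|g_k\|\le\varepsilon$, over all instances in all dimensions that satisfy (3.1) and $M(f(x_0)-f^*)\le K\varepsilon^2$. There is an absolute constant $C$ such that*
$$N^*(m,K)=\Theta(mK)\quad(2\le m<\infty,\ K\ge C\ln m),$$
$$N^*(\infty,K)=e^{\Theta(K)}\quad(K\ge C).$$

*Proof.* For finite $m$ we have $N/(m+1)\le H(N,m)\le1+\ln m+N/(m+1)$. Also $\ln(N+1)\le H(N,\infty)\le1+\ln N$. Theorem 3.1 gives the upper bounds. For the lower bounds, apply Theorem 3.2 with the largest $N$ such that $H(N,m)\le cK/2$, and take $\varepsilon^2=M(f(x_0)-f^*)/K$. $\square$

For comparison, gradient descent with step $1/M$ needs at most $2K$ iterations. A small change in the algorithm restores this order.

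**Proposition 3.4.** *In the model (2.3), divide the columns $\hat s_i,\hat y_i$ by $\sqrt{2m_k}$. Also multiply $B_k$ by $\min\{1,\tilde M_k/\hat g_k^TB_k\hat g_k\}$, where $\tilde M_k$ is the largest of $\gamma_k$ and the numbers $\|y_i\|^2/s_i^Ty_i$ with $i\in I_k$, $y_i\ne0$. Then Theorem 3.1 holds with $N$ in place of $H(N,m)$.*

*Proof.* Now $\|A_k\|^2\le2$ and $(\bar B_k)_{11}\le\tilde M_k\le M$. The proof of Theorem 3.1 therefore applies with $M_k=M$. $\square$

## 4 The Slow Iterates

In this section we prescribe gradients and radii and compute the resulting steps. Section 5 supplies a convex function that has these gradients and makes the algorithm select these radii.

The variables are $x=(w,v,u)$, where $w$ and $v$ are scalars. The iterates follow a narrow valley in the $w$ direction. Even steps cross the valley in the $v$ direction, and odd steps stay on one side. The gradient changes very little during an odd step, but normalization turns this change into a full column of $A_k$. We use these small changes to steer the next crossing and to keep the motion in $u$ small. The neglected slope lies in the $u$ space.

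We first make some reductions. Replacing $m$ by $\min\{m,N+1\}$ changes nothing up to iteration $N$, so we take $m$ finite. We then take $N$ even, which at most doubles $H$. The algorithm and the assertions of Theorem 3.2 are invariant under rescaling $f$ and $x$, together with $\Delta_0,\gamma_0$ and $M$. We may therefore assume
$$\Delta_0=\Lambda:=1000,\qquad\gamma_0=5/9.$$

All constants in $O(\cdot)$ are absolute. An absolute integer $m_*$ is chosen in Lemma 4.4, and $\theta>0$ is then fixed sufficiently small. The constants in $O(\cdot)$ do not depend on $m_*$ or $\theta$. Put $\eta=\theta^6$ if $m\ge m_*$, and $\eta=0$ otherwise. With $k'=2\lceil k/2\rceil$, define
$$\delta_k=\Big(1+\theta^3\frac{k'm}{k'+m}\Big)^{-1/2},\qquad\sigma_k=(-1)^{k'/2}.$$
Then
$$0<\delta_{k+2}^{-2}-\delta_k^{-2}\le2\theta^3,\qquad 1+\tfrac12\theta^3m_k\le\delta_k^{-2}\le1+\theta^3(m_k+1). \tag{4.1}$$

The vector $u$ has one coordinate for each integer $l\ge0$ with $2^l\delta_N<4$, which gives the stated dimension. Define vectors $h_k$ and $G_k$ by
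$$(h_k)_l=\eta\max\{0,\,1-|l+\log_2\delta_k|\},\qquad G_k=(-\delta_k,\ \sigma_k\theta\delta_k,\ -h_k).$$
Thus
$$\eta/\sqrt2\le\|h_k\|\le\eta,\qquad\|h_i-h_k\|=O(\eta)\min\{1,|\ln(\delta_i/\delta_k)|\}. \tag{4.2}$$
We measure vectors in the $u$ space by
$$|u|_k=\max_l\,2^{-l/2}\delta_k^{-3/2}|u_l|,$$
provided that $u_l=0$ whenever $2^l\delta_k\ge4$. Otherwise we set $|u|_k=\infty$.

**Lemma 4.1.** *The following estimates hold whenever their right sides are finite.*

*(a) $\|u\|=O(\delta_k)|u|_k$, and $|u|_k\le(\delta_i/\delta_k)^{3/2}|u|_i$ for $i\le k$. Moreover,*
$$(\delta_i/\delta_k)^{3/2}=O((m_k+1)^{3/4}),\qquad\sum_{i\in I_k}(\delta_i/\delta_k)^{3/2}=O(m_k).$$

*(b) $|h_k|_k=O(\eta/\delta_k)$ and $|h_{k+1}-h_k|_k=O(\eta\delta_k)$. For all $i$ and $k$,*
$$h_k^Tu=O(\eta\delta_k)|u|_i,\qquad(h_{k+1}-h_k)^Tu=O(\eta)(\delta_k-\delta_{k+1})|u|_i.$$

*(c) If $|\xi_i|_i\le1$ for $i\in I_k$, then $\sum_{i\in I_k}(\xi_i^Tu)^2=O(\theta^{-3})\|u\|^2$.*

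*Proof.* The first three claims in (a) follow from the definition and (4.1). For the fourth, monotonicity gives
$$\sum_{i\in I_k}\delta_i^{3/2}\le\sum_{i<m_k}(1+\theta^3i/2)^{-3/4}=O(m_k\delta_k^{3/2}).$$

For (b), both $h_k$ and $h_{k+1}$ are supported on the at most three indices with $1/2<2^l\delta_k<4$. By (4.1) and (4.2),
$$\|h_{k+1}-h_k\|=O(\eta)(\delta_k-\delta_{k+1})/\delta_k=O(\eta\delta_k^2).$$
Also $|u_l|\le8\cdot2^{-l}|u|_i$ for every $i$ and $l$. These facts give (b).

For (c), the Cauchy–Schwarz inequality gives $(\xi_i^Tu)^2\le O(\delta_i)\sum_l|(\xi_i)_l|u_l^2$. After summing over $i$, the coefficient of $u_l^2$ is $O(2^{l/2})\sum\delta_i^{5/2}$, where the sum runs over $i\in I_k$ with $\delta_i<2^{2-l}$. By (4.1), the inequality $\delta_i\ge a$ implies $\min\{i,m\}\le2\theta^{-3}a^{-2}$, so it holds for only $O(\theta^{-3}a^{-2})$ indices in $I_k$. Dyadic summation now bounds the coefficient by $O(\theta^{-3})$. $\square$

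We now define the trajectory. The step $s_k$ is computed from (2.3) with a radius $D_k$. Put
$$R_k=D_k\sqrt{m_k+1}/\delta_k.$$
Take $D_0=\Lambda$, and take $D_k=4D_{k-1}$ for odd $k$. For even $k\ge2$, choose $D_k\in\{2D_{k-2},D_{k-2}/2\}$ so that $R_k\in[\Lambda,4\Lambda]$. This is possible because $\sqrt{m_k+1}/\delta_k$ grows by a factor in $[1,2]$ over two steps. It follows that
$$R_k\in[4\Lambda,32\Lambda]\quad(k\text{ odd}),\qquad R_k/R_{k-1}\in[1/8,1]\quad(k\ge2\text{ even}). \tag{4.3}$$

We write the pairs in the form
$$s_i=r_i(1,\theta\omega_i,\zeta_i),\qquad y_i=\kappa_i\tilde y_i,\qquad\tilde y_i=(\theta\varphi_i,1,\chi_i/\theta),\qquad\beta_i=\kappa_i^2/s_i^Ty_i,$$
so that $y_iy_i^T/s_i^Ty_i=\beta_i\tilde y_i\tilde y_i^T$. We also use
$$\alpha_k=\frac{m_k}{m_k+1},\qquad T_k=\frac1{m_k+1}\sum_{i\in I_k,\ i\text{ even}}\omega_i,\qquad e_k^\pm=\sum_{i<k}\ \sum_{a\in\{\hat s_i,\hat y_i\}}(\theta a_v\pm a_w)\,a_u.$$
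The vectors $e_k^\pm$ record the coupling between $u$ and $(w,v)$ in (1.2).

Start at $x_0=(0,0.8\theta,0)$. Set $g_k=G_k$ for $k=0$ and for odd $k$. Fix $0<\mu<\theta^{10}\delta_N^2$, to be reduced further in Section 5. For even $k\ge2$, put $i=k-1$ and $g_k=G_k+\mu\tilde y_i$, where
$$\chi_i=-\frac{e_i^{\sigma_i}}{1+|\omega_i|},\qquad\varphi_i=-\omega_i-\frac{\chi_i^T\zeta_i}{\theta^2}+\frac\mu{\theta r_i\beta_i}. \tag{4.4}$$
Then $\kappa_i=\mu$ and $s_i^Ty_i=\mu^2/\beta_i$, so $\beta_i$ is at our disposal. Let $V_k=\sigma_kv_k/(\theta\delta_k)$ be the scaled position across the valley. We choose $\beta_i$ to solve
$$\Psi_k(R_k)=1+V_k,\qquad\text{where}\quad\Psi_k(R)=R|\omega_i|+\frac{R(1-\sigma_kT_k-|\omega_i|)}{1+\alpha_k\beta_iR}. \tag{4.5}$$

Lemma 4.4 will show by induction that these definitions make sense and that every pair satisfies
$$\begin{gathered}\delta_i\le r_i\le40\Lambda\delta_i,\quad\Lambda^{-2}\le|\omega_i|\le1,\quad\Lambda^{-2}\le\beta_i\le\Lambda^2,\quad|\zeta_i|_i,\,|\chi_i|_i\le\theta^4,\\ |\varphi_i|\le\theta\ \ (i\text{ even}),\qquad|\varphi_i+\omega_i|\le\theta\ \ (i\text{ odd}),\\ |\omega_i-\omega_{i-1}|\ge\Lambda^{-2}\ \ (i\ge2\text{ even}).\end{gathered} \tag{4.6}$$
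The next two lemmas describe one iteration under these conditions.

**Lemma 4.2.** *If $k\ge1$ and (4.6) holds for $i<k$, then*
$$B_k=\beta_{k-1}\tilde y_{k-1}\tilde y_{k-1}^T+E,\qquad\|E\|=O(\theta^2).$$

*Proof.* Let $Q_i$ be the quadratic form obtained, in forming $B_k$, after the update by pair $i$. Let $Q_{k-m_k-1}=\gamma_k\|\cdot\|^2$. By (2.2),
$$d^TEd=\min_tQ_{k-2}(d-ts_{k-1})\ge0.$$
We have $\gamma_k=O(\theta^2)$ for odd $k$, and $\gamma_k=O(\mu^2/\delta_k^2)$ for even $k$. This settles $k=1$.

Suppose that $i$ is even and $i-1,i\in I_k$. Since $|\omega_i-\omega_{i-1}|\ge\Lambda^{-2}$, we can write
$$d=ts_i+t's_{i-1}+(0,0,\xi),$$
where $\|ts_i\|$ and $\|t's_{i-1}\|$ are $O(\|d\|/\theta)$, and $\|\xi\|\le\|d_u\|+O(\theta^3)\|d\|$. The secant equation gives $Q_{i-1}(t's_{i-1})=t'^2\mu^2/\beta_{i-1}$. Formula (2.2) and Lemma 4.1(c) give
$$Q_{i-1}(0,0,\xi)\le\gamma_k\|\xi\|^2+\theta^{-2}\sum_{j\in I_k}\beta_j(\chi_j^T\xi)^2=O(\theta^2)\|\xi\|^2.$$
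Consequently
$$\min_tQ_{i-1}(d-ts_i)=O(\theta^2\|d_u\|^2+\theta^8\|d\|^2). \tag{4.7}$$
As $m\ge2$, this settles odd $k\ge3$.

For even $k$, choose $d'=d-ts_{k-1}$ orthogonal to $y_{k-2}$. Since $\tilde y_{k-2}^Ts_{k-1}=\theta r_{k-1}(\omega_{k-1}+O(\theta))$, we have $\|d'\|=O(\|d\|/\theta)$ and $\|d'_u\|=O(\|d\|)$. Moreover,
$$d^TEd\le Q_{k-2}(d')=\min_tQ_{k-3}(d'-ts_{k-2}).$$
If $k-3\in I_k$, apply (4.7). Otherwise the last expression is at most $\gamma_k\|d'\|^2$. Both bounds are $O(\theta^2)\|d\|^2$. $\square$

**Lemma 4.3.** *Under the same hypotheses, suppose that $R=\Delta\sqrt{m_k+1}/\delta_k$ lies in $[\Lambda,64\Lambda]$. Then (2.3) has a unique solution $z$, and $\|z\|=\Delta$. The step $d=A_kz=r(1,\theta\omega,\zeta)$ satisfies*
$$r=R\delta_k(1+O(\theta)),\qquad\omega=\frac{T_k-\sigma_k-\alpha_k\beta_{k-1}R\varphi_{k-1}}{1+\alpha_k\beta_{k-1}R}+O(\theta). \tag{4.8}$$
*Both $-g_k^Td$ and $-\phi_k(z)$ equal $R\delta_k^2(1+O(\theta))$. Also $\|B_kd\|=O(\theta\delta_k)$, and*
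$$d=-\frac t{m_k+1}A_kA_k^T(g_k+B_kd)\quad\text{with }t=R(1+O(\theta)). \tag{4.9}$$

*Proof.* Omit the index $k$, and write $\beta,\varphi,\tilde y$ for the data of pair $k-1$. Put $\nu=m_k+1$ and $P=AA^T/\nu$, so that $\|P\|\le2$. The signs of the columns do not affect the step, so we orient $\hat y_i$ along $\tilde y_i$. By (4.6) and Lemma 4.1(b),
$$\hat s_i^Tg=-\delta(1+O(\theta^2)),\qquad\hat y_i^Tg=\theta\delta(\sigma-\varphi_i+O(\theta)),$$
$$\hat s_i^T\tilde y=O(\theta),\qquad\hat g^T\tilde y=O(\theta),\qquad\hat y_i^T\tilde y=1+O(\theta^2).$$
Summing over the columns and using $\delta^{-2}\le2\nu$, we obtain
$$\begin{gathered}\|\bar g\|^2=\nu\delta^2(1+O(\theta^2)),\qquad P\tilde y=(O(\theta),\ \alpha+O(\theta),\ O(\theta)),\\-Pg=\delta\,(1+O(\theta^2),\ \theta(T-\sigma+O(\theta)),\ O(\theta^3)).\end{gathered} \tag{4.10}$$

For $t\in[\Lambda/2,128\Lambda]$, let $z(t)=-(\nu t^{-1}I+\bar B)^{-1}\bar g$. This vector minimizes the strictly convex function $\phi(z)+\nu\|z\|^2/(2t)$. It is therefore the unique solution of (2.3) for the radius $\|z(t)\|$. The step $d=Az(t)$ satisfies $\|d\|=O(\delta)$ and $d=-tP(g+Bd)$.

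Put $X=\beta\tilde y^Td$. Lemma 4.2 gives
$$d=-tPg-tXP\tilde y+O(\theta^2\delta). \tag{4.11}$$
Multiplying by $\beta\tilde y^T$, we find
$$X\,(1+\beta t(\alpha+O(\theta)))=\beta t\theta\delta\,(\varphi+T-\sigma+O(\theta)).$$
Thus $X$ and $\|Bd\|$ are $O(\theta\delta)$. Substitution in (4.11) gives (4.8) with $t$ in place of $R$.

Finally, $z(t)=-(t/\nu)(\bar g+A^TBd)$ and $\|A^TBd\|=O(\theta)\|\bar g\|$. Hence
$$\|z(t)\|=t\delta\nu^{-1/2}(1+O(\theta)),\qquad-\bar g^Tz(t)=t\delta^2(1+O(\theta)),\qquad d^TBd=O(\theta\delta^2).$$
By continuity, $\|z(t)\|=\Delta$ for some $t=R(1+O(\theta))$. $\square$

**Lemma 4.4.** *The trajectory is well defined up to $x_N$ and $g_N$, and (4.6) holds for $i<N$. In addition:*

*(a) Every trial step covered by Lemma 4.3 has $|\zeta|_k\le\theta^5$.*

*(b) $V_k=1+O(\theta)$ for odd $k$, and $0.03\le V_k\le0.5$ for even $k\ge2$.*

*(c) For odd $k$, the trial point $x_k'$ with radius $D_k/2$ has $0.02\theta\delta_k\le\sigma_kv\le1.01\theta\delta_k$.*

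*(d) For even $k\ge2$, the trial points with radii $2D_k$, $4D_k$ and $16D_k$ have $|v|\ge1.05\theta\delta_k$.*

*Proof.* We use induction, and include in it the claims that $\sigma_i\omega_i<0$ for all $i$ and that $|\omega_i|\le2/\Lambda$ for $i\ge1$.

The first step is interior and equals $s_0=-g_0/\gamma_0=1.8(1,-\theta,h_0)$. Thus $\omega_0=-1$, $|\zeta_0|_0=\eta$ and $V_1=1+O(\theta)$.

For even $i$, we have $y_i=G_{i+1}-G_i-\mu\tilde y_{i-1}$, without the last term when $i=0$. Once the bounds on $s_i$ and the relation $V_{i+1}=1+O(\theta)$ are known, (4.1) and Lemma 4.1(b) give
$$\kappa_i=-2\sigma_i\theta\delta_i(1+O(\theta)),\quad|\varphi_i|\le\theta,\quad|\chi_i|_i=O(\theta^6),\quad\beta_i=\frac2{1+V_i}+O(\theta). \tag{4.12}$$
In particular, pair $0$ satisfies (4.6). Now let $k\ge1$ and assume the claims for all earlier steps.

*The $u$ components.* Let $\theta^6\le Z_0\le\dots\le Z_{k-1}$ be any bounds with $|\zeta_i|_i\le Z_i$. Pair $i$ adds to $e^\pm$ the vector
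$$O(1)\,\zeta_i+(1\pm\varphi_i+O(\theta))\,\chi_i,$$
where both coefficients are scalars. For even $i$, its size is $O(Z_i)$ by (4.12). For odd $i$, write $\sigma=\sigma_i$. Then $\sigma\varphi_i=|\omega_i|+O(\theta)$, and (4.4) gives
$$e_{i+1}^\sigma=O(\theta)e_i^\sigma+O(1)\zeta_i,\qquad e_{i+1}^{-\sigma}=e_i^{-\sigma}-\Big(\frac{1-|\omega_i|}{1+|\omega_i|}+O(\theta)\Big)e_i^\sigma+O(1)\zeta_i.$$

For odd $i$, put $\Phi_i=|e_i^{\sigma_i}|_i+2|e_i^{-\sigma_i}|_i$. We have $\sigma_{i+2}=-\sigma_i$ and $|\omega_i|\ge\Lambda^{-2}$. Passing from $|\cdot|_i$ to $|\cdot|_{i+2}$ costs a factor $1+O(\theta^3)$. Therefore
$$\Phi_1=O(Z_0),\qquad\Phi_{i+2}\le(1-\tfrac12\Lambda^{-2})\Phi_i+O(Z_{i+1}).$$
It follows that
$$|e_i^\pm|_i=O(Z_{k-1})\quad(i\le k). \tag{4.13}$$
The same bound holds for $|\chi_i|_i$ when $i<k$, and for $|\chi_k|_k$ when $k$ is odd.

Put $\tilde g=g_k+B_kd$. The $u$ component of $A_kA_k^T\tilde g$ is
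$$(1+O(\theta))(g_k)_u+\sum_a(a_w\tilde g_w+a_v\tilde g_v)a_u+\sum_a(a_u^T\tilde g_u)a_u,$$
where $a$ runs over the $2m_k$ memory columns. We estimate the three terms in $|\cdot|_k$ using Lemma 4.1.

- The first term is $O(\theta^6/\delta_k)$.
- We have $\tilde g_w=O(\delta_k)$ and $\tilde g_v=O(\theta\delta_k)$. The second term is thus a combination of the two vectors $e_k^\pm-e_{k-m_k}^\pm$ with coefficients $O(\delta_k)$. By (4.13), it is $O(\delta_k(m_k+1)^{3/4}Z_{k-1})$.
- In the third term, $a_u^T\tilde g_u=O(\theta^4\delta_k)$, and the columns of pair $i$ have $|a_u|_i=O(Z_{k-1}/\theta)$. This term is $O(\theta^3\delta_km_kZ_{k-1})$.

By (4.8), (4.9) and (4.1), there is an absolute constant $C_0\ge1$ such that
$$|\zeta|_k\le C_0\big[\theta^6+(\theta+(m_k+1)^{-1/4})Z_{k-1}\big]. \tag{4.14}$$
Now choose
$$m_*=\lceil(4C_0)^4\rceil,\qquad Z_k=\theta^6(3C_0)^{\min\{k,m_*\}}.$$
If $m<m_*$, then $\eta=0$ and all $u$ components vanish. Suppose $m\ge m_*$. For $k\le m_*$, the right side of (4.14) is at most $3C_0Z_{k-1}=Z_k$. For $k>m_*$, it is at most $(\frac13+C_0\theta+\frac14)Z_k\le Z_k$. Since $Z_k\le\theta^5$ for small $\theta$, we obtain (a), and also $|\chi_k|_k\le\theta^4$ when $k$ is odd.

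*Odd $k$.* By (4.8) and (4.12), the displacement toward the center of the valley, in units of $\theta\delta_k$, is
$$-\sigma_k\frac{r\omega}{\delta_k}=\frac{J(1-\sigma_kT_k)}{2\alpha_k+J/R}+O(\theta),\qquad J=1+V_{k-1}\le1.8. \tag{4.15}$$
Pair $0$ contributes $-1/(k+1)$ to $T_k$ when $k\le m$. All other pairs together contribute at most $1/\Lambda$ in absolute value. Since $R_k\ge4\Lambda$, we get
$$|V_{k+1}-1+q_k(1+V_{k-1})|\le0.003,\qquad q_k=\begin{cases}(k+1+\sigma_k)/(2k),&k\le m,\\(m+1)/(2m),&k>m.\end{cases}$$
Here $q_k\ge1/2$ and $V_{k-1}\ge0.03$, so $V_{k+1}\le1-q_k\le1/2$.

For the lower bound, $q_1=1/2$ gives $|V_2-0.1|\le0.003$, and then $q_3\le5/6$ gives $V_4\ge0.07$. For $k\ge5$,
$$V_{k+1}\ge1-q_k(2-q_{k-2})-0.003.$$
If $q_k\le9/14$, the product $q_k(2-q_{k-2})$ is at most $27/28$. Otherwise $m\in\{2,3\}$, in which case $q_k\le3/4$ and $q_{k-2}\ge q_k$, so the product is at most $15/16$. In both cases $V_{k+1}\ge0.03$.

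This proves (b) for $k+1$. The main term of (4.15) is positive and increases with $R$, which proves (c). We also obtain $\sigma_k\omega_k<0$ and $R_k|\omega_k|\in[0.49,0.98]$.

It remains to solve (4.5) with index $k+1$. By (4.3) and the bound $|T_{k+1}|\le1/3+1/\Lambda$,
$$\begin{gathered}R_{k+1}|\omega_k|\in[0.06,0.98],\qquad1+V_{k+1}-R_{k+1}|\omega_k|\in[0.05,1.5],\\1-\sigma_{k+1}T_{k+1}-|\omega_k|\in[0.5,1.5].\end{gathered} \tag{4.16}$$
Thus (4.5) has a solution with $0.3\le\alpha_{k+1}\beta_k\le30$. Together with (4.4), this gives (4.6) for pair $k$.

*Even $k$.* Now $\sigma_k\varphi_{k-1}=|\omega_{k-1}|+O(\theta)$, so (4.8) becomes
$$-\sigma_kr\omega/\delta_k=\Psi_k(R)+O(\theta).$$
Equation (4.5) gives $V_{k+1}=1+O(\theta)$ and $-\sigma_kR_k\omega_k=1+V_k+O(\theta)$. These errors do not accumulate, because (4.5) uses the actual value of $V_k$. Hence $|\omega_k|\le2/\Lambda$, and (4.16) gives $|\omega_k-\omega_{k-1}|\ge\Lambda^{-2}$. The remaining conditions in (4.6) follow from (4.8) and (4.12).

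Finally, the second term of $\Psi_k$ increases with $R$. For $R\ge2R_k$ we therefore have
$$\Psi_k(R)\ge\Psi_k(R_k)+R_k|\omega_{k-1}|\ge V_k+1.06,$$
which proves (d). $\square$

## 5 The Objective Function

The objective will be a smoothed maximum of affine functions. We use the following form of smooth convex interpolation; compare [11].

**Lemma 5.1.** *Let $\mathcal L$ be a finite family of affine functions and let $M>0$. There is a convex function $F$ with $M$-Lipschitz gradient such that, for every vector $b$,*
$$\max_{\ell\in\mathcal L}\ell(x)\le F(x)\le\max_{\ell\in\mathcal L}\Big\{\ell(x)+\frac{\|\nabla\ell-b\|^2}{2M}\Big\}.$$
*In particular, $F$ coincides with $\ell^\circ\in\mathcal L$ near $x$ if every other $\ell\in\mathcal L$ satisfies*
$$\ell^\circ(x)-\ell(x)>\frac{\|\nabla\ell^\circ-\nabla\ell\|^2}{2M}. \tag{5.1}$$

*Proof.* Take the Moreau envelope
$$F(x)=\min_{x'}\Big\{\max_{\ell\in\mathcal L}\Big[\ell(x')+\frac{\|\nabla\ell\|^2}{2M}\Big]+\frac M2\|x-x'\|^2\Big\}.$$
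It is convex with $M$-Lipschitz gradient. Keeping a single $\ell$ gives the lower bound, and choosing $x'=x-b/M$ gives the upper bound. For the last claim take $b=\nabla\ell^\circ$. $\square$

In this section the indices $i,j,l,p$ are even and lie in $[0,N]$. Let $\bar x_k=(x_k+x_{k+1})/2$. Define
$$\Pi_j(x)=c_j-\delta_jw-h_j^Tu,$$
where $c_0=0$ and the other constants are determined by $\Pi_{l+2}(\bar x_l)=\Pi_l(\bar x_l)$. Put
$$X_0=\{x_0\},\qquad X_j=\{x_{j-1},x'_{j-1},x_j\}\quad(j\ge2).$$
By Lemma 4.4,
$$0.02\theta\delta_j\le\sigma_jv\le1.01\theta\delta_j\quad\text{on }X_j. \tag{5.2}$$

**Lemma 5.2.** *Let $x\in X_j$, $\Gamma=\Pi_j(x)-\Pi_i(x)$ and $\tau=\delta_i/\delta_j$. Then*
$$3\Gamma\ge\max\{\delta_j|\delta_i-\delta_j|,\ \theta^{-3}(\tau-1-\ln\tau)\},\qquad\|\nabla\Pi_i-\nabla\Pi_j\|^2=O(\Gamma).$$

*Proof.* The affine function $\lambda_l=(\Pi_{l+2}-\Pi_l)/(\delta_l-\delta_{l+2})$ vanishes at $\bar x_l$. By Lemmas 4.1(b) and 4.4, it increases by $r(1+O(\theta))$ along each step or trial step $r(1,\theta\omega,\zeta)$. In particular, its value at $x'_{j-1}$ lies between its values at $x_{j-1}$ and $x_j$. Since $r_p\ge\delta_p$,
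$$3\lambda_l(x)\ge\sum_{l\le p<j}\delta_p\quad(l<j),\qquad-3\lambda_l(x)\ge\sum_{j\le p\le l}\delta_p\quad(l\ge j).$$
By (4.1), $\delta_{p+2}^{-1}-\delta_p^{-1}\le\theta^3\delta_p$. Hence, for every $\delta\in[\delta_{l+2},\delta_l]$,
$$3|\lambda_l(x)|\ge\max\{\delta_j,\ \theta^{-3}|\delta^{-1}-\delta_j^{-1}|\}.$$

Now $\Gamma=\sum(\delta_l-\delta_{l+2})|\lambda_l(x)|$, summed over $\min\{i,j\}\le l<\max\{i,j\}$. Integrating the last inequality in $\delta$ proves the first assertion. The second follows because (4.2) gives
$$\|\nabla\Pi_i-\nabla\Pi_j\|^2=O(\min\{1,(\tau-1)^2\})=O(\tau-1-\ln\tau).\qquad\square$$

*Proof of Theorem 3.2.* Take $M=\theta^{-7}$. Let $\mathcal L$ consist of the functions
$$\begin{aligned}L_j(x)&=\Pi_j(x)+\sigma_j\theta\delta_jv,\\L_j'(x)&=L_j(x)+y_{j-1}^T(x-\bar x_{j-1})\qquad(j\ge2),\\W_j^\pm(x)&=\Pi_j(x)+\theta^{-2}\delta_j(\pm v-1.03\theta\delta_j),\end{aligned}$$
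and the constant $\ell_*=\min_j\min_{x\in X_j}L_j(x)-1$. The functions $L_j$ and $L_j'$ have the prescribed gradients. The functions $W_j^\pm$ form steep walls that cause long crossing steps to be rejected.

*Interpolation.* Fix $x\in X_j$. We compare $L_j$ with the other functions, using (5.2) and Lemma 5.2.

- If $i\ne j$ and $\sigma_i=\sigma_j$, then
$$(L_j-L_i)(x)\ge\Gamma-1.01\theta^2\delta_j|\delta_i-\delta_j|\ge\Gamma/2.$$
The squared distance between the two gradients is $O(\Gamma)$.
- If $\sigma_i=-\sigma_j$, then $(L_j-L_i)(x)\ge\Gamma+0.02\theta^2\delta_j^2$. The squared distance between the gradients is $O(\Gamma+\delta_j^2)$.
- For every $i$,
$$(L_j-W_i^\pm)(x)\ge\Gamma+0.02\theta^2\delta_j^2-\theta^{-1}\delta_i(1.01\delta_j-1.03\delta_i).$$
The subtracted term is positive only if $\tau<1.01/1.03$. In that case it is $O(\theta^{-1})$, while $\Gamma$ is at least a constant times $\theta^{-3}$. So the difference is always at least $\Gamma/2+0.02\theta^2\delta_j^2$. The squared distance between the gradients is $O(\theta^{-4})(\Gamma+\delta_j^2)$.
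- Finally, $L_j(x)-\ell_*\ge1$ and $\|G_j\|^2\le2$.

In each case, for small $\theta$,
$$L_j(x)-\ell(x)\ge\|G_j-\nabla\ell\|^2/M.$$
This is twice the amount required by (5.1), and the right side is positive and independent of $\mu$. All points under consideration lie in a bounded set independent of $\mu$. On this set, $L_i'-L_i$ and its gradient tend to zero with $\mu$. We can therefore fix $\mu$ so small that (5.1) holds on $X_j$ whenever $\ell^\circ\in\{L_j,L_j'\}$ and $\ell\notin\{L_j,L_j'\}$.

For the remaining comparison, $\|y_{j-1}\|^2/s_{j-1}^Ty_{j-1}=\beta_{j-1}\|\tilde y_{j-1}\|^2<M$. Hence
$$(L_j-L_j')(x_{j-1})=(L_j'-L_j)(x_j)=\tfrac12s_{j-1}^Ty_{j-1}>\frac{\|y_{j-1}\|^2}{2M}.$$

The function $F$ of Lemma 5.1 thus equals $L_0$ near $x_0$, equals $L_j$ near $x_{j-1}$, and equals $L_j'$ near $x_j$. Taking $b=G_j$ in that lemma also gives $F(x'_{j-1})=L_j(x'_{j-1})+O(\mu)$. Moreover, $F=\ell_*$ near $(w,0,0)$ when $w$ is large.

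Let $f$ be the convolution of $F$ with a smooth symmetric probability density of sufficiently small support. This preserves convexity, the Lipschitz constant, the bound $f\ge\max_{\mathcal L}\ell$, and all the properties just listed. So $f\in C^\infty$, $\min f=\ell_*$, and $\nabla f(x_k)=g_k$ for $k\le N$.

*The ratios.* Consider a step $d=s_k$, or the trial step $d=x_k'-x_k$ for odd $k$. For even $k$,
$$(L_{k+2}-L_k)(x_{k+1})=(\delta_k-\delta_{k+2})\lambda_k(x_{k+1})+O(\theta^2\delta_k^2)=O(\theta^2\delta_k^2).$$
In all these cases we therefore have
$$f(x_k)-f(x_k+d)=-g_k^Td+O(\theta^2\delta_k^2). \tag{5.3}$$
By Lemma 4.3, the ratio is $1+O(\theta)$ for $k\ge1$. For $k=0$ it is $2+O(\theta)$. All these ratios exceed $0.9$.

At a trial point $x$ from Lemma 4.4(d), on the other hand,
$$f(x)\ge\max_\pm W_k^\pm(x)\ge f(x_k)-O(\delta_k^2)+0.02\,\theta^{-1}\delta_k^2>f(x_k).$$
The ratio at such a point is negative.

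*The radii.* We can now follow Algorithm 2.1.

- At $k=0$, the radii $D_0$ and $2D_0$ give the same interior step $s_0$. It is accepted, and $\Delta_1=2D_0$.
- At odd $k$, the iteration starts from $2D_{k-1}=D_k/2$. Step 1 accepts this radius. Step 2 doubles it and accepts the new step $s_k$. Step 3 gives $\Delta_{k+1}=2D_k=8D_{k-1}$.
- At even $k\ge2$, the iteration starts from $8D_{k-2}\in\{4D_k,16D_k\}$. Step 1 reduces the radius to $D_k$. The doubled trial in Step 2 fails, so the step is $s_k$ and $\Delta_{k+1}=2D_k$.

Thus the algorithm generates exactly the trajectory of Section 4.

*The estimate.* Condition (3.1) holds for small $\theta$, and Lemma 4.2 gives $\|B_k\|=O(1)\le M$. If $m\ge m_*$, then $\|g_k\|\ge\theta^6/2$ by (4.2). If $m<m_*$, the same bound follows from $\delta_k\ge1/2$. By (5.3), Lemma 4.3 and (4.1),
$$f(x_0)-f^*\le1+\sum_{k<N}O(\delta_k^2)=O(\theta^{-3})H(N,m).$$
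Since $\theta$ and $M=\theta^{-7}$ are absolute constants, the theorem follows. $\square$

## 6 Conclusions

For Algorithm 2.1 with the projected model and $m\ge2$, the worst-case rate on smooth convex functions is given by (1.3). For small tolerances, each doubling of a finite memory doubles the order of the iteration bound. With unlimited memory, the smallest squared gradient norm after $N$ iterations can be of order $1/\ln N$. The BFGS matrices in the examples stay bounded, so the loss comes from bounding the coefficients of many nearly parallel unit vectors. The rescalings in Proposition 3.4 remove it without changing the subspace.

The lower bound has several limitations. Its constant is very small, so it describes growth in $m$ and makes no numerical prediction for the values $3\le m\le8$ suggested in [1]. It does not cover the second model of [1], or the variant in their experiments that resets the radius and takes two inner steps. It also leaves open the dependence on $m$ in fixed dimension and for strongly convex functions.
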